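# The Exact Convergence Rate of the Proximal Point Algorithm under R-Continuity in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be maximally monotone, with $\mathcal A^{-1}$ R-continuous at zero with modulus $Lr^\theta$, $0<\theta<1$. The proximal point algorithm is known to converge with exponent $\theta/(2(1-\theta))$. We show that this is never the true order of convergence in $\mathbb R^d$. The slowest power law that a fixed problem can sustain has an exponent larger by exactly the factor $\min\{2,\theta^{-1/\lfloor d/2\rfloor}\}$. We also determine all orders of convergence that occur in each dimension. Finally, with no regularity assumption, the residual of every finite-dimensional problem beats $n^{-1/2}$ by a power of $n$ infinitely often. We find the optimal power in every odd dimension $d\ge 9$.

**Keywords.** R-continuity, proximal point algorithm, averaged mapping, Hölder error bound, convergence rate

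**AMS Subject Classification.** 47H05, 47H09, 47J25, 49J53, 90C25

## 1. Introduction

Throughout, $\mathbb R^d$ carries the Euclidean norm, $\mathbb B$ is its closed unit ball, and
$$d\ge2,\qquad m=\lfloor d/2\rfloor,\qquad 0<\theta<1,\qquad \nu=\frac{1-\theta}{\theta}.$$
Let $\mathcal A:\mathbb R^d\rightrightarrows\mathbb R^d$ be maximally monotone with $\mathbf S=\mathcal A^{-1}(0)\neq\emptyset$. For a fixed $\gamma>0$, the proximal point algorithm (**PPA**)
$$x_{n+1}=(\mathbf{Id}+\gamma\mathcal A)^{-1}(x_n)$$
converges to some $\bar x\in\mathbf S$ [14]. Following Le [10], $\mathcal A^{-1}$ is *R-continuous at zero* with modulus $\rho$ if
$$\mathcal A^{-1}(v)\subset\mathbf S+\rho(\|v\|)\mathbb B\quad\text{for all sufficiently small }v,$$
where $\rho$ is nondecreasing and $\rho(0^+)=\rho(0)=0$. We write $\mathcal A\in\mathcal R(d,\theta)$ if this holds with $\rho(r)=Lr^\theta$ for some $L$.

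Le and Théra [11] asked what rate R-continuity gives for **PPA**. They proved linear convergence for a linear modulus and a large step, and the bound $\operatorname{dist}(x_n,\mathbf S)\le\rho(o(n^{-1/2}))$ for convex subdifferentials. The exponent $1/2$ comes from the residual $\|x_{n+1}-x_n\|$ and goes back to Brézis and Lions [5].

Hölder moduli were studied by Luque [13] and by Li and Mordukhovich [12]. The general estimate, in the form proved by Borwein, Li and Tam [3], is
$$\|x_n-\bar x\|=O\big(n^{-\frac{\theta}{2(1-\theta)}}\big).\tag{1}$$
The exponent doubles for subdifferentials, by the Łojasiewicz argument of [1]. It also doubles under a growth condition on $\langle\mathcal A(x),x-\mathbf{Proj}_{\mathbf S}\,x\rangle$ [9].

The standard examples for the exponent $1/2$ are rotations. Those of Gu and Yang [8] are planar, but the operator depends on the number of iterations. That of Davis and Yin [7] is a fixed operator, but it uses infinitely many planes. Neither shows how slowly **PPA** can converge on one problem with finitely many variables. We answer this question with three results.

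* For $\mathcal A\in\mathcal R(d,\theta)$, a bound $\|x_n-\bar x\|\ge cn^{-s}$ can hold for all large $n$ if and only if
$$s\ \ge\ s_d(\theta):=\frac{\theta}{2(1-\theta)}\,\min\{2,\theta^{-1/m}\}$$
(Theorem 7).

* The two-sided law $\|x_n-\bar x\|\asymp n^{-s}$ occurs in $\mathcal R(d,\theta)$ if and only if $\beta=2\nu s$ satisfies $\beta\ge2$ or $\beta^m-\beta\ge\nu$ (Theorem 8).

* For every $\mathcal A$, one has $\|x_{n+1}-x_n\|\le n^{-\alpha}$ infinitely often whenever
$$\alpha<\alpha_m:=\frac12\min_{t\ge1}\frac{2+t^m}{1+t^{m-1}}=\frac12+\frac{\log m+1+o(1)}{2m}.$$
This threshold is exact for odd $d\ge9$ (Theorem 9).

For $\theta=1/2$, for instance, (1) gives the exponent $1/2$. In dimensions 4 and 5 we find $s_d=1/\sqrt2$, and the slowest two-sided law has exponent $(1+\sqrt5)/4$.

The improved upper bounds hold on a set of indices of upper density one. They cannot hold at every index (Remark 1).

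The mechanism is as follows. A slow orbit must rotate, and each rotation is eventually damped, so new frequencies must keep appearing. Rotations of different frequencies must lie in nearly orthogonal planes, unless their amplitudes are very different. Only $m$ orthogonal planes fit in $\mathbb R^d$.

The asymptotically isometric behaviour of nonexpansive orbits is classical [6], and the near shift-invariance of their inner products is the basis of [4]. We use a quantitative form of that idea.

Section 2 collects standard facts. Section 3 develops the frequency analysis of orbits. Sections 4 and 5 treat Hölder moduli and arbitrary moduli, respectively.

## 2. Mathematical preliminaries

A mapping $T:\mathbb R^d\to\mathbb R^d$ is *averaged* if, for some $c_0>0$ and all $x,y$,
$$\|Tx-Ty\|^2+c_0\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.\tag{2}$$
By Minty's theorem, the mappings satisfying (2) with $c_0=1$ are exactly the resolvents of maximally monotone operators [2].

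All our upper bounds are proved for an orbit $x_n=T^nx_0$ of an arbitrary averaged $T$ with $\mathbf S=\operatorname{Fix}T\ne\emptyset$. They therefore apply also to Douglas–Rachford and forward–backward splitting.

Such an orbit converges to a fixed point [2]. In the proofs we translate so that $\bar x=0$. Fejér monotonicity gives
$$\|x_{n+1}\|\le\|x_n\|\le2\operatorname{dist}(x_n,\mathbf S).$$
For every integer $Q\ge1$, the chords $y_j=x_{j+Q}-x_j$ satisfy
$$\|y_{j+1}\|^2+c_0\|y_{j+1}-y_j\|^2\le\|y_j\|^2.\tag{3}$$

If $\mathcal A\in\mathcal R(d,\theta)$ and $T=(\mathbf{Id}+\gamma\mathcal A)^{-1}$, then $(x-Tx)/\gamma\in\mathcal A(Tx)$. Hence, with a new constant $L$,
$$\operatorname{dist}(x,\mathbf S)\le L\|x-Tx\|^\theta\quad\text{for all }x\text{ in a ball centred at }\bar x.\tag{4}$$
This is the only consequence of a Hölder modulus used in the upper bounds.

For $X\in\ell^1(\mathbb Z,\mathbb C^d)$, put $\|X\|_1=\sum_j\|X_j\|$ and $\widehat X(\xi)=\sum_jX_je^{-ij\xi}$. Let $f$ be Lipschitz and $2\pi$-periodic. We write $f[X]$ for the sequence with transform $f\widehat X$, and $\|f\|_*$ for the sum of the moduli of the Fourier coefficients of $f$. Thus $\|f[X]\|_1\le\|f\|_*\|X\|_1$.

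The following are standard forms of the inequalities of Carlson, Bohr and Bernstein.

**Lemma 1.** *There is an absolute constant $C$ with the following properties.*

a) *If $f$ is supported in an arc of length $h\le1$, then $\|f\|_*\le C(\|f\|_\infty+h\|f'\|_\infty)$.*

b) *For $0<\eta\le1$ there is $g_\eta$ with $\|g_\eta\|_*\le C/\eta$ and $g_\eta(\xi)=(e^{i\xi}-1)^{-1}$ for $\eta\le|\xi|\le\pi$.*

c) *If $\widehat X$ is supported in $[-2\omega,2\omega]$ and $\omega\le1/6$, then $\|X_{\cdot+Q}-X\|_1\le C\min\{1,Q\omega\}\|X\|_1$.*

*Proof.* Cauchy–Schwarz with the weights $1+h^2k^2$ and Parseval's identity give
$$\|f\|_*\le C\big(h^{-1/2}\|f\|_{L^2}+h^{1/2}\|f'\|_{L^2}\big).$$
This proves a). For b), take $g_\eta$ affine on $[-\eta,\eta]$ and $h=\eta$. For c), the bound $2\|X\|_1$ is trivial. The other bound follows from a), applied to $e^{iQ\xi}-1$ times the trapezoid that equals $1$ on $[-2\omega,2\omega]$ and vanishes outside $[-3\omega,3\omega]$. ∎

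## 3. Properties of finite-dimensional orbits

We first show that the error bound forces an orbit to move by a fixed fraction of its distance to $\mathbf S$ within a controlled time.

**Lemma 2.** *Assume (4). Let $x$ lie in the ball of (4), with $D=\operatorname{dist}(x,\mathbf S)>0$, and put $P=\lceil(2L)^{1/\theta}D^{-\nu}\rceil$. Then $\|T^Qx-x\|\ge D/4$ for some $1\le Q\le P$.*

*Proof.* By the contraction principle there is $z$ with $z+P(z-Tz)=x$. Monotonicity of $\mathbf{Id}-T$ gives
$$\|x-z\|^2+\|z-w\|^2\le\|x-w\|^2\qquad(w\in\mathbf S).$$
So $z$ lies in the same ball and $\|x-z\|\le D$. By (4), $\operatorname{dist}(z,\mathbf S)\le L(D/P)^\theta\le D/2$. Hence $\|x-z\|\ge D/2$.

Expanding $\|T^jx-Tz\|^2\le\|T^{j-1}x-z\|^2$ yields
$$\frac2P\langle T^jx-z,x-z\rangle\le\|T^{j-1}x-z\|^2-\|T^jx-z\|^2.$$
Sum over $1\le j\le P$. For some $Q\le P$ we obtain $\langle T^Qx-z,x-z\rangle\le\frac12\|x-z\|^2$. Therefore $\|T^Qx-x\|\ge\frac12\|x-z\|\ge D/4$. ∎

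Fix an integer $M\ge2$ and let the integer $\Lambda$ tend to infinity, possibly along a subsequence. The index $\lambda$ runs over the integers in $[\Lambda,M\Lambda)$. Constants $c,C>0$ may depend on the fixed data, including $M$ and the orbit, but not on $\Lambda$ or $\lambda$. All $O$ and $o$ terms are uniform in $\lambda$.

A *$\lambda$-window* is a set $W=\{n,\dots,n+\ell-1\}$ with
$$\ell=\lfloor e^\lambda/\Lambda^2\rfloor,\qquad e^\lambda\le n,\qquad n+\ell\le e^{\lambda+1}.$$
For each $\lambda$ there are $\Lambda^2$ consecutive such windows. Since $2^{-\Lambda^2}$ is eventually smaller than any $e^{-C\Lambda}$, we have the following fact.

**(W)** If a fixed nonincreasing sequence satisfies $\varepsilon_j\ge j^{-C}$ on $[e^\Lambda,e^{M\Lambda}]$ and $\Lambda$ is large, then for each $\lambda$ some $\lambda$-window has $\varepsilon_{n+\ell}\ge\varepsilon_n/2$.

For $0<\omega\le1/6$, define the frequency filter
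$$\chi_\omega(\xi)=\big(1-\Lambda|\log(\xi/\omega)|\big)_+\ \text{ on }(0,\pi],\qquad\chi_\omega=0\ \text{ on }(-\pi,0].$$
Lemma 1a) gives $\|\chi_\omega\|_*\le C$. Let $X_j=x_j$ for $j\in W$, and $X_j=0$ otherwise. The *amplitude* of $W$ at frequency $\omega$ is
$$a(W,\omega)=\ell^{-1}\|\chi_\omega[X]\|_1\le C\|x_n\|.\tag{5}$$

**Lemma 3.** *Let $W$ be a $\lambda$-window, $Q\ge1$ and $\delta>0$. Suppose that*
$$\delta\le\|x_{j+Q}-x_j\|\le32\delta\quad(j\in W),\qquad\Lambda^2Q\|x_n\|\le\ell\delta.$$
*If $\Lambda$ is large, there is $\omega\le\Lambda^2\ell^{-1/2}$ such that*
$$a(W,\omega)\min\{1,Q\omega\}\ge c\,\delta\Lambda^{-2}.$$

*Proof.* Put $Y_j=x_{j+Q}-x_j$ on $W$ and $Y_j=0$ elsewhere, and let $V=X_{\cdot+Q}-X$. Then
$$\|Y\|_1\ge\ell\delta,\qquad\|Y-V\|_1\le2Q\|x_n\|,\qquad\|Y_{\cdot+1}-Y\|_1\le C\sqrt\ell\,\delta.$$
The last bound follows from (3) and Cauchy–Schwarz.

Let $\Omega$ consist of the numbers $e^{k/\Lambda}$, $k\in\mathbb Z$, lying in $[\ell^{-1},\Lambda^2\ell^{-1/2}]$. It has $O(\Lambda^2)$ elements. Call the extreme ones $\omega_-$ and $\omega_+$. On $[-\pi,\pi]$ we can write
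$$1=\phi_-(\xi)+\phi_+(\xi)+\sum_{\omega\in\Omega}\big(\chi_\omega(\xi)+\chi_\omega(-\xi)\big),$$
with $\phi_-$ supported in $|\xi|\le\omega_-$ and $\phi_+$ in $|\xi|\ge\omega_+$. Lemma 1a), applied to $\phi_-$ and $1-\phi_+$, gives $\|\phi_\pm\|_*\le C\Lambda$. Since $V$ is real,
$$Y=\phi_+[Y]+(1-\phi_+)[Y-V]+\phi_-[V]+2\operatorname{Re}\sum_{\omega\in\Omega}\chi_\omega[V].$$

By Lemma 1b), the first term has norm at most $C\Lambda\omega_+^{-1}\sqrt\ell\,\delta$. The second has norm at most $C\Lambda Q\|x_n\|$, and so does the third by Lemma 1c). All three are $O(\ell\delta/\Lambda)$. Hence $\|\chi_\omega[V]\|_1\ge c\ell\delta\Lambda^{-2}$ for some $\omega\in\Omega$. Now apply Lemma 1c) to $\chi_\omega[X]$. ∎

We next attach a direction to each pair $(W,\omega)$ of positive amplitude $a$. Some coordinate of $Z=\chi_\omega[X]$ has $\ell^1$ norm at least $\ell a/d$. So there are complex numbers $\zeta_j$ of modulus one with $\|\sum_j\zeta_jZ_j\|\ge\ell a/d$. Normalize this sum to obtain a unit vector $u(W,\omega)\in\mathbb C^d$. Below, $u\cdot u'$ denotes the bilinear product $\sum_ku_ku'_k$.

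**Lemma 4.** *Let $(W,\omega)$ and $(W',\omega')$ be two such pairs, possibly equal, with $n\le n'$ and $\ell\le\ell'$. Denote their amplitudes by $a,a'$ and their directions by $u,u'$, and put*
$$\Theta=\frac{\Lambda\|x_n\|^2}{aa'\ell\omega}.$$
*Then $|u\cdot u'|\le C\Theta$. If $|\log(\omega/\omega')|\ge3/\Lambda$, then also $|u\cdot\overline{u'}|\le C\Theta$.*

*Proof.* Let $G(j,k)=X_j\cdot X'_k$ and $\partial G(j,k)=G(j+1,k+1)-G(j,k)$. On $W\times W'$,
$$2G(j,k)=\|x_j\|^2+\|x_k\|^2-\|x_j-x_k\|^2.$$
Along a diagonal $k-j=\text{const}$, each of the three squared norms is nonincreasing. So the variation of $G$ along a diagonal, including its two boundary jumps, is at most $5\|x_n\|^2$. At most $2\ell'$ diagonals meet $W\times W'$. Thus
$$\|\partial G\|_1\le10\,\ell'\|x_n\|^2.$$

Put $Z^+=\chi_{\omega'}[X']$, $Z^-=\overline{Z^+}$ and $H^\pm(j,k)=\chi_\omega[X]_j\cdot Z^\pm_k$. Then
$$\widehat{H^\pm}(\xi,\xi')=\chi_\omega(\xi)\chi_{\omega'}(\pm\xi')\widehat G(\xi,\xi').$$
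On the support of this multiplier, $\eta\le|\xi+\xi'|\le1$ with $\eta=\omega/(4\Lambda)$. For the minus sign this uses the separation of $\omega$ and $\omega'$. On that support we therefore have $\widehat G=g_\eta(\xi+\xi')\,\widehat{\partial G}$. Lemma 1b) gives
$$\|H^\pm\|_1\le C\Lambda\omega^{-1}\ell'\|x_n\|^2.$$
By the definition of $u$ and $u'$, the two products are bounded by $d^2\|H^\pm\|_1/(\ell a\,\ell'a')$. ∎

The next counting argument is where the dimension limits the rate.

**Proposition 5.** *Let $\mu>m$ and $0<c_1<c_2$. For arbitrarily large $\Lambda$, suppose that each $\lambda$ is assigned a $\lambda$-window $W_\lambda$, a frequency $e^{-p_\lambda}$ of positive amplitude, and a nonempty interval $I_\lambda=[A_\lambda,B_\lambda]\subset[c_1\lambda,c_2\lambda]$. Assume that for all $\lambda\le\lambda'$:*

(i) *if $I_\lambda\cap I_{\lambda'}\ne\emptyset$, the quantity $\Theta$ of Lemma 4 is $o(1)$;*

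(ii) *if $|p_\lambda-p_{\lambda'}|\le3M$, then $B_{\lambda'}/A_\lambda\ge((\lambda'+1)/\lambda)^\mu$.*

*Then $M^{\mu-m}\le(c_2/c_1)^m$.*

*Proof.* Join two indices if their intervals meet and $|p_\lambda-p_{\lambda'}|<3/\Lambda$. For a connected component $R$ of this graph, $J_R=\bigcup_{\lambda\in R}I_\lambda$ is an interval, and $p_\lambda$ varies by at most $3M$ on $R$.

No point belongs to $m+1$ of the intervals $J_R$. Otherwise, choose from each of these components an index whose interval contains that point. No two chosen indices are joined, so their values $p_\lambda$ are $3/\Lambda$-separated. By (i) and Lemma 4, their directions and the conjugates of these directions are $2m+2>d$ vectors in $\mathbb C^d$ with Hermitian Gram matrix $\mathbf{Id}+o(1)$. This is impossible.

Let $\lambda_R^-$ and $\lambda_R^+$ be the extreme elements of $R$. The intervals $[\lambda_R^-,\lambda_R^++1]$ cover $[\Lambda,M\Lambda]$. Using (ii), we get
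$$\mu\log M\le\sum_R\mu\log\frac{\lambda_R^++1}{\lambda_R^-}\le\sum_R\int_{J_R}\frac{dr}r\le m\log\frac{c_2M}{c_1}.\qquad∎$$

## 4. Exact convergence rate of PPA under R-continuity

We begin with the operators that will show sharpness. In all constructions $\gamma=1$. For another step, divide the operator by $\gamma$.

**Example 1.** Let $s>0$, $\mathcal A(x)=\|x\|^{1/s}x$ and $\|x_0\|=1$. The norms $r_n=\|x_n\|$ satisfy $r_n=r_{n+1}+r_{n+1}^{1+1/s}$. With $q=r_{n+1}^{1/s}\in(0,1]$,
$$r_{n+1}^{-1/s}-r_n^{-1/s}=\frac{1-(1+q)^{-1/s}}q\in\big[1-2^{-1/s},\,1/s\big].$$
Hence $r_n\asymp n^{-s}$. This operator belongs to $\mathcal R(d,\theta)$ when $s\ge1/\nu$.

**Lemma 6.** *Let $\tau>1$, let $a_0\in(0,1)$ satisfy $a_0^{\nu(\tau-1)}\le1/2$, and put $a_{k+1}=a_k^\tau$ and $\omega_k=a_k^\nu$. Let $h$ be continuous and nondecreasing on $[0,\infty)$, with $h(0)=0$. There is $\mathcal A\in\mathcal R(2,\theta)$ with $\mathbf S=\{0\}$ whose **PPA** sequence from $|z_0|=1$ satisfies*
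$$|z_n|\ge|z_{n+1}|+h(|z_{n+1}|),\tag{6}$$
$$|z_n|\ge b-n\big(h(b)+6\omega_ka_{k+1}+2\omega_k^2b\big)\quad\text{whenever }0<b\le a_k.\tag{7}$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $r=|z|$, $\varphi(r)=\min\{1,(r-1)_+\}$ and
$$\mathcal B(z)=3\varphi(r)\frac zr+i\varphi(r)^2z.$$
This map is Lipschitz and vanishes for $r\le1$. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}3&r\varphi\\r\varphi&3\varphi/r\end{pmatrix}\ \text{ for }1<r<2,\qquad\begin{pmatrix}0&0\\0&3/r\end{pmatrix}\ \text{ for }r>2.$$
Both matrices are positive semidefinite, the first because $r^3\varphi\le8$. So $\mathcal B$ is monotone.

Define $\mathcal A(0)=0$ and
$$\mathcal A(z)=h(r)\frac zr+\sum_{k\ge0}\omega_ka_{k+1}\mathcal B(z/a_{k+1})=:f(r)\frac zr+ig(r)z.$$
Since $|\mathcal B(z)|\le4|z|$ and $\omega_{k+1}\le\omega_k/2$, the series converges locally uniformly. Thus $\mathcal A$ is continuous and monotone, hence maximally monotone.

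For $2a_{k+1}\le r\le2a_k$ we have $g(r)\ge\omega_k\ge(r/2)^\nu$, so $r\le2|\mathcal A(z)|^\theta$. For $r>2a_0$ we have $|\mathcal A(z)|>2a_0\omega_0$. Hence $\mathcal A\in\mathcal R(2,\theta)$ and $\mathbf S=\{0\}$.

With $r=|z_{n+1}|$, the iteration gives $|z_n|^2=(r+f(r))^2+g(r)^2r^2$. Therefore
$$r+f(r)\le|z_n|\le r+f(r)+\tfrac12g(r)^2r.$$
The left inequality gives (6). If $r\le b\le a_k$, the terms of index below $k$ vanish. Then $f(r)\le h(b)+6\omega_ka_{k+1}$ and $g(r)\le2\omega_k$. So in one step $\min\{|z_n|,b\}$ decreases by at most the bracket in (7), which proves (7). ∎

Given $\beta>1$ and a small $b_0>0$, put $b_j=b_0^{\beta^j}$. For $i=0,\dots,m-1$, apply Lemma 6 with $\tau=\beta^m$ and $a_k=b_{i+km}$. Take the product of these $m$ planar operators. If $d$ is odd, add the identity in the last coordinate and start that coordinate at zero. We call the result the *staggered product* with data $(\beta,h)$. It belongs to $\mathcal R(d,\theta)$ and has $\mathbf S=\{0\}$.

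**Theorem 7.** *Let $s_d(\theta)=\frac{\theta}{2(1-\theta)}\min\{2,\theta^{-1/m}\}$.*

a) *For $s<s_d(\theta)$ there is $K=K(d,\theta,s)$ with the following property. For every $\mathcal A\in\mathcal R(d,\theta)$, every **PPA** sequence and all sufficiently large $N$, some $n\in[N,N^K]$ satisfies $\|x_n-\bar x\|\le n^{-s}$.*

b) *There are $\mathcal A\in\mathcal R(d,\theta)$, a **PPA** sequence and $c>0$ such that $\operatorname{dist}(x_n,\mathbf S)\ge cn^{-s_d(\theta)}$ for all large $n$.*

*Proof.* a) Put $\beta=2\nu s$. Increasing $s$ if necessary, we may assume $1<\beta<\min\{2,\theta^{-1/m}\}$. Choose $\mu>m$ with $\beta^\mu<1/\theta$. Put $c_1=1/(3\nu)$ and $c_2=s+1$, and choose $M$ with $M^{\mu-m}>(c_2/c_1)^m$.

If the assertion fails for $K=M+1$, then $\|x_j\|\ge j^{-s}$ on $[e^\Lambda,e^{M\Lambda}]$ for arbitrarily large $\Lambda$.

*Step 1: a frequency at each scale.* By (W), choose a $\lambda$-window with $\|x_{n+\ell}\|\ge D/2$, where $D=\|x_n\|=:e^{-\kappa_\lambda}$. Then $\operatorname{dist}(x_{n+\ell},\mathbf S)\ge D/4$. Lemma 2 at $x_{n+\ell}$, together with (3), gives $Q\le CD^{-\nu}$ such that
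$$D/16\le\|x_{j+Q}-x_j\|\le2D\qquad(j\in W_\lambda).$$
Since $Q\le Ce^{\beta\lambda/2}$ and $\beta<2$, Lemma 3 applies with $\delta=D/16$. Combined with (5), it gives a frequency $e^{-p_\lambda}$ with amplitude at least $cD\Lambda^{-2}$ and with $Qe^{-p_\lambda}\ge c\Lambda^{-2}$. Consequently
$$\frac\lambda2-o(\Lambda)\le p_\lambda\le\nu\kappa_\lambda+o(\Lambda),\qquad\kappa_\lambda\le s\lambda+o(\Lambda).\tag{8}$$

*Step 2: the intervals.* Set
$$I_\lambda=\big[\kappa_\lambda,\ \kappa_\lambda+\lambda-p_\lambda-\sqrt\Lambda\,\big].$$
By (8), this interval is nonempty and lies in $[c_1\lambda,c_2\lambda]$. If $\lambda\le\lambda'$ and the two intervals meet, then
$$\Theta\le\Lambda^{O(1)}\exp(\kappa_{\lambda'}-\kappa_\lambda-\lambda+p_\lambda)\le\Lambda^{O(1)}e^{-\sqrt\Lambda}.$$
This is condition (i) of Proposition 5.

*Step 3: condition (ii).* Suppose $|p_\lambda-p_{\lambda'}|\le3M$, and put $t=\lambda'/\lambda\ge1$. By (8),
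$$\lambda'/2-o(\Lambda)\le p_{\lambda'}\le\beta\lambda/2+o(\Lambda).$$
Hence $t\le\beta+o(1)$, and
$$\frac{B_{\lambda'}}{A_\lambda}\ge\frac{\kappa_{\lambda'}}{\kappa_\lambda}+\frac{t-\beta/2}s-o(1).\tag{9}$$
Since $\kappa_{\lambda'}\ge\kappa_\lambda$, it suffices to show that
$$1+\frac{t-\beta/2}s>t^\mu\qquad(1\le t\le\beta).$$
The left side is affine and the right side is convex, so we need only check the endpoints. At $t=1$ the inequality follows from $\beta<2$. At $t=\beta$ the left side is $1+\nu=1/\theta>\beta^\mu$.

Proposition 5 now contradicts the choice of $M$.

b) If $\theta^{-1/m}\ge2$, use Example 1 with $s=1/\nu$. Otherwise take the staggered product with $\beta=\theta^{-1/m}$ and $h=0$. In each plane $a_{k+1}=a_k^{1/\theta}=a_k\omega_k$. So (7) with $b=a_k$ gives
$$\|x_n\|\ge b_j/2\quad\text{whenever }16n\le b_j^{-2\nu}.\tag{10}$$
For large $n$, take the least such $j$. Then $b_{j-1}>(16n)^{-1/(2\nu)}$, and hence
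$$2\|x_n\|\ge b_j=b_{j-1}^\beta>(16n)^{-s_d(\theta)}.\qquad∎$$

**Remark 1.**

1. Let $0<s<s'<s_d(\theta)$. If $\|x_n-\bar x\|\le n^{-s'}$, then $\|x_k-\bar x\|\le k^{-s}$ for all $k\in[n,n^{s'/s}]$. So the bound in a) holds on a set of upper density one and of positive lower logarithmic density.

2. It need not hold for all large $n$. The operator of Lemma 6 with $\tau=1/\theta$ and $h=0$ satisfies (10) with $m=1$, so it attains (1) along a subsequence. Along that subsequence its residual is at least $cn^{-1/(2(1-\theta))}$. As $\theta$ is arbitrary, no residual exponent above $1/2$ holds at every index for all operators.

3. Finite dimension is essential. On $\ell^2(\mathbb C)$, let the $j$-th component of $\mathcal A$ be $i2^{-j\nu}z_j$ plus the normal cone to the disc of radius $2^{-j}$. If $v\in\mathcal A(z)$, then $\|z\|\le2^{J\nu}\|v\|+2^{-J}$ for every $J\ge0$, so the modulus is $Cr^\theta$. Starting from $z_j=2^{-j}$, the $j$-th component of $x_n$ has modulus $2^{-j}(1+4^{-j\nu})^{-n/2}$. Thus (1) is attained at every $n$.

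The same method identifies all two-sided power laws.

**Theorem 8.** *Let $s>0$ and $\beta=2\nu s$. The following are equivalent.*

a) *Some **PPA** sequence for some $\mathcal A\in\mathcal R(d,\theta)$ satisfies $\|x_n-\bar x\|\asymp n^{-s}$.*

b) *Some such sequence satisfies $\|x_n-\bar x\|=n^{-s+o(1)}$.*

c) *$\beta\ge2$ or $\beta^m-\beta\ge\nu$.*

*Proof.* Clearly a) implies b).

Suppose b) holds and c) fails. Theorem 7 gives $\beta>1$. So $1<\beta<2$, and $\beta^\mu<\beta+\nu$ for some $\mu>m$. Repeat the proof of Theorem 7a) with this $\mu$. We now have $Q\le e^{\beta\lambda/2+o(\Lambda)}$, so Lemma 3 still applies and (8) and (9) are unchanged.

In addition, $\kappa_\lambda=s\lambda+o(\Lambda)$, so $\kappa_{\lambda'}/\kappa_\lambda=t+o(1)$ in (9). Condition (ii) therefore follows from
$$t+\frac{t-\beta/2}s>t^\mu\qquad(1\le t\le\beta).$$
This holds at both endpoints, and hence throughout by convexity. Proposition 5 gives a contradiction for large $M$.

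Finally, assume c). If $\beta\ge2$, use Example 1. Otherwise $\beta>1$ and $\beta^m\ge\beta+\nu$. Take the staggered product with this $\beta$ and with $h(r)=r^{1+1/s}$. By (6) and the computation in Example 1, $\|x_n\|=O(n^{-s})$.

Every $b\in(0,b_0]$ lies in $[a_k^\beta,a_k]$ for some plane and some $k$. There
$$\omega_k^2=a_k^{\beta/s}\le b^{1/s},\qquad\omega_ka_{k+1}\le a_k^{2\nu+\beta}\le b^{1+1/s}.$$
So (7) gives $\|x_n\|\ge b-9nb^{1+1/s}$. Choosing $b=(18n)^{-1/s}$ proves a). ∎

**Remark 2.** In dimensions 2 and 3, condition c) reads $s\ge\theta/(1-\theta)$, the rate of subdifferentials. An order $s$ strictly between $\frac\theta{2(1-\theta)}$ and $\frac\theta{1-\theta}$ first appears in dimension $2\lceil\log(\beta+\nu)/\log\beta\rceil$.

## 5. The residual and arbitrary moduli

Recall that $\alpha_m=\frac12\min_{t\ge1}(2+t^m)/(1+t^{m-1})$. Equivalently,
$$\alpha<\alpha_m\iff t^{m-1}(\alpha-t/2)<1-\alpha\ \text{ for all }t\ge1.\tag{11}$$
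On $t>0$, the expression $t^{m-1}(\alpha-t/2)$ increases up to $t=2\alpha(m-1)/m$ and then decreases. It follows that $\alpha_m=3/4$ for $m\le3$. For $m\ge4$ we have $1/2<\alpha_m<3/4$ and
$$(2\alpha_m)^m\frac{(m-1)^{m-1}}{m^m}=2-2\alpha_m.$$
Taking logarithms gives the expansion stated in Section 1.

**Theorem 9.**

a) *For $\alpha<\alpha_m$ there is $K=K(d,\alpha)$ with the following property. For every maximally monotone $\mathcal A$ on $\mathbb R^d$ with a zero, every **PPA** sequence and all sufficiently large $N$, some $n\in[N,N^K]$ satisfies*
$$\|x_{n+1}-x_n\|\le n^{-\alpha}.$$
*If $\mathcal A^{-1}$ is R-continuous at zero with modulus $\rho$, then $\operatorname{dist}(x_{n+1},\mathbf S)\le\rho(n^{-\alpha}/\gamma)$ for these $n$.*

b) *If $d=2m+1\ge9$ and $\alpha>\alpha_m$, there is a convergent **PPA** sequence in $\mathbb R^d$ with $\|x_{n+1}-x_n\|\ge cn^{-\alpha}$ for all large $n$.*

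*Proof of a).* We may assume $\alpha>1/2$. By (11), choose $\varepsilon>0$ and $\mu>m$ with
$$t^{\mu-1}(\alpha+\varepsilon-t/2)<1-\alpha\qquad(1\le t\le2\alpha).\tag{12}$$
Choose $M$ with $M^{\mu-m}>(2/\varepsilon)^m$. Suppose that $\|x_{j+1}-x_j\|\ge j^{-\alpha}$ on $[e^\Lambda,e^{M\Lambda}]$ for arbitrarily large $\Lambda$.

Apply (W) to the residuals, and then Lemma 3 with $Q=1$. For each $\lambda$ we obtain a frequency $e^{-p_\lambda}$ and an amplitude $a_\lambda$ with
$$a_\lambda\ge\Lambda^{-O(1)}e^{p_\lambda-\alpha\lambda},\qquad\lambda/2-o(\Lambda)\le p_\lambda\le\alpha\lambda+o(\Lambda).$$
The last inequality uses (5). Put
$$I_\lambda=\big[(\alpha+\varepsilon)\lambda-p_\lambda,\ (1-\alpha)\lambda\big]\subset[\varepsilon\lambda/2,\lambda].$$
This interval is nonempty by (12) at $t=1$. If $\lambda\le\lambda'$ and the two intervals meet, then
$$\Theta\le\Lambda^{O(1)}\exp\big(\alpha\lambda'-p_{\lambda'}-(1-\alpha)\lambda\big)\le\Lambda^{O(1)}e^{-\varepsilon\Lambda}.$$
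If $|p_\lambda-p_{\lambda'}|\le3M$, then $t=\lambda'/\lambda\le2\alpha+o(1)$ and
$$\frac{B_{\lambda'}}{A_\lambda}\ge\frac{(1-\alpha)t}{\alpha+\varepsilon-t/2+o(1)}.$$
By (12), condition (ii) holds. Proposition 5 contradicts the choice of $M$, so $K=M+1$ works.

The distance bound follows from $(x_n-x_{n+1})/\gamma\in\mathcal A(x_{n+1})$.

*Proof of b).* We construct the orbit first. For a curve $X$ and $t<t'$, write
$$\Delta X=X(t')-X(t),\qquad\mathcal E(X)=-2\langle\Delta X,\Delta\dot X\rangle-\|\Delta\dot X\|^2,\qquad\vartheta=\min\{1,(t'-t)/t\}.$$

*Step 1: reduction to a curve.* Suppose $X(t)\to0$ and $\mathcal E(X)\ge0$ whenever $t_0\le t<t'$. Integrate along $(t+u,t'+u)$ for $0\le u\le1$ and use Jensen's inequality. This shows that the assignment $x_n\mapsto x_{n+1}$, where $x_n=X(t_0+n)$, satisfies (2) with $c_0=1$.

Equivalently, $x_n\mapsto2x_{n+1}-x_n$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $R$ to $\mathbb R^d$. Then $(\mathbf{Id}+R)/2$ is a resolvent, it fixes $0$, and $(x_n)$ is one of its orbits.

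*Step 2: the curve.* We may assume $\alpha_m<\alpha<3/4$. Put $\tau=2\alpha(m-1)/m$. Since $\alpha>\alpha_m$, the expression $t^{m-1}(\alpha-t/2)$ exceeds $1-\alpha$ at some $t\ge1$, but not at $t=1$. Therefore
$$1<\tau<2\alpha,\qquad\tau^{m-1}(\alpha-\tau/2)>1-\alpha,\qquad\alpha\tau^{m-1}>m(1-\alpha)>1.$$
For $k\ge k_0$, with $k_0$ large, set
$$N_k=2^{\tau^k},\qquad t_k=N_{k-m}^{\tau'},\qquad\omega_k=\tfrac12N_k^{-1/2},\qquad h_k=N_k^{1/2}N_{k-1}^{-\alpha}.$$
By the strict inequalities above, we can choose $\tau'\in(1,\tau)$ and $\delta\in(0,1)$ so that
$$h_k\le N_k^{-2\delta},\qquad h_k\le t_k^{\alpha-1-2\delta},\qquad h_k\omega_k\le t_k^{-1-2\delta}.\tag{13}$$

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
$$a_k(t)=N_k^{1/2}(t+N_{k-1})^{-\alpha}e^{-t/N_k}\psi(t/t_k),\qquad z_k(t)=a_k(t)e^{i\omega_kt}.$$
Let $Z_j$ be the sum of the $z_k$ with $k\equiv j\pmod m$, and put
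$$X(t)=\big(t^{-\delta/3},Z_0(t),\dots,Z_{m-1}(t)\big)\in\mathbb R\times\mathbb C^m.$$
For $t\ge1$, differentiation and (13) give
$$|t^ja_k^{(j)}(t)|\le Ch_ke^{-t/(2N_k)}\quad(j=0,1,2),\qquad|\dot z_k(t)|\le C\min\{t^{-\alpha},t_k^{-1-2\delta}\}.\tag{14}$$
Since $\sum h_k<\infty$, the curve is $C^1$ and tends to zero.

For $t\ge2$, the first coordinate $\zeta=t^{-\delta/3}$ satisfies $0\le\Delta\dot\zeta\le-\Delta\zeta$. Hence
$$\mathcal E(\zeta)\ge|\Delta\zeta|\,\Delta\dot\zeta\ge c\,\vartheta^2t^{-1-2\delta/3}.$$
So Step 1 applies with $t_0$ large once we prove
$$\mathcal E(Z_j)\ge-C\vartheta^2t^{-1-\delta}.\tag{15}$$
To do this, expand the quadratic form $\mathcal E(Z_j)$ in the $z_k$.

*Step 3: diagonal terms.* Write $a=a_k(t)$, $a'=a_k(t')$ and $\Gamma=|e^{i\omega_kt'}-e^{i\omega_kt}|^2$. Use the identity $|\Delta z_k|^2=(\Delta a)^2+\Gamma aa'$, the same identity for $\dot a_ke^{i\omega_kt}$, and $\dot z_k=i\omega_kz_k+\dot a_ke^{i\omega_kt}$. They give
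$$-\mathcal E(z_k)\le2\big[\Delta a\,\Delta\dot a+\omega_k^2(\Delta a)^2+(\Delta\dot a)^2\big]+\Gamma\big[\dot aa'+a\dot a'+2\omega_k^2aa'+2\dot a\dot a'\big].$$
By (13) and (14), the first bracket is at most
$$C\vartheta^2t^{-1}h_k^2(1+t/N_k)e^{-t/N_k}\le C\vartheta^2t^{-1-\delta}h_k.$$

For the second bracket, write $\dot a=-qa+w$, where $w$ is the term containing $\psi'$. Then $1/N_k\le q\le1/2$ and $0\le w\le Ch_k/t_k$, and $w$ vanishes beyond $2t_k$. The terms without $w$ or $w'$ sum to
$$aa'(-q-q'+2\omega_k^2+2qq')\le0.$$
The other terms are at most $Ch_k^2/t_k$, and vanish unless $t\le2t_k$. In that case, (13) and $\Gamma\le\min\{4,\omega_k^2(t'-t)^2\}$ give $\Gamma h_k^2\le C\vartheta^2t_k^{-4\delta}$. Altogether,
$$-\mathcal E(z_k)\le C\vartheta^2t^{-1-\delta}(h_k+t_k^{-\delta}),$$
which is summable in $k$.

*Step 4: cross terms.* For $l\ge k+m$, the cross term has modulus at most
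$$2\big(|\Delta z_k||\Delta\dot z_l|+|\Delta\dot z_k||\Delta z_l|+|\Delta\dot z_k||\Delta\dot z_l|\big).$$

If $t_l\le2t$, then $N_k\le(2t)^{1/\tau'}$. By (14), the cross term is at most $Ch_kh_l\vartheta^2t^2\exp(-ct^{1-1/\tau'})$.

If $t_l>2t$, the cross term vanishes unless $t'>t_l$, and then $\vartheta=1$. By (13) and (14), it is at most
$$C(t_l^{-1-2\delta}+t^{-\alpha}h_l)\le Ct^{-1-\delta}t_l^{-\delta}.$$
Since $\sum_kh_k$ and $\sum_ll\,t_l^{-\delta}$ are finite, (15) follows.

*Step 5: the residual.* Let $N_{k-1}\le t\le N_k$ with $k$ large, and consider the plane containing $z_k$. On $[t,t+1]$, the later terms of that plane vanish, and the earlier ones sum to $O(\exp(-ct^{1-1/\tau}))$. Moreover $t\ge2t_k$, so
$$|z_k(t+1)-z_k(t)|^2\ge|e^{i\omega_k}-1|^2a_k(t)a_k(t+1)\ge ct^{-2\alpha}.$$
Thus $\|x_{n+1}-x_n\|\ge cn^{-\alpha}$ for all large $n$. ∎

## 6. Conclusions

The convergence rate of **PPA** on a fixed problem depends on the dimension as well as on the modulus of R-continuity. For Hölder moduli, Theorems 7 and 8 determine this dependence in every dimension $d\ge2$.

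For the residual, Theorem 9 is exact in odd dimensions $d\ge9$. For $d=2m\ge10$ it only places the optimal exponent in $[\alpha_m,\alpha_{m-1}]$. The exact residual exponent in even dimensions and for $d\le7$ remains open, as does the case of variable steps.
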